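# On the Power of Ranks in Learning-Augmented BSTs: Dynamic Optimality up to an Additive Term

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic learning-augmented binary search tree (BST) that respects arbitrary predicted scores and competes with the optimal offline BST. Chen and Chen (2022) keep each item at expected depth logarithmic in its score, provided that the scores are smooth, and derive Static Optimality and the Working-Set Theorem. They ask whether predictions can also yield Dynamic Optimality.

Our tree needs no smoothness, and every item always has depth logarithmic in the *rank* of its score. When the scores order $n$ items by their next access, $m$ accesses cost $O(\mathrm{OPT}+n+m\sqrt{\log n})$. An access to an item of rank $r$ adds only $O(\log r)$. For sufficiently accurate scores, a second construction lowers the overhead per access to $O(\log^{\varepsilon}n)$, for any fixed $\varepsilon>0$.

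## 1 Introduction

A learning-augmented BST receives a score for each item from an oracle, and should make items with small scores cheap to reach. Following Lin, Luo and Woodruff [LLW22], Chen and Chen [CC22] proved a general theorem of this kind. They call a score $s:[n]\to\mathbb R_{\ge1}$ *smooth* if, for every $c$, only $\mathrm{poly}(c)$ items have score at most $c$. For smooth scores, their Score-Respecting Treap gives item $x$ expected depth $O(\log s(x))$. Changing a score from $s$ to $s'$ takes expected time $O(\log s+\log s')$.

With an oracle that predicts how many distinct items will precede the next access to the current item, they obtain the working-set bound. This bound can be far from optimal. On a repeated scan $1,2,\dots,n$, their Treap pays $\Theta(\log n)$ per access even with a perfect oracle, while the optimum pays $O(1)$. Two questions arise, and the second is posed in [CC22].

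- Can a BST respect scores that are not smooth, such as predicted times of the next access?
- Can predictions bring the cost on an arbitrary sequence $X$ down to the offline optimum $\mathrm{OPT}(X)$?

We answer the first question positively, and the second up to a small additive term per access.

Each item of $[n]$ has a real score, with ties broken by key. Its *rank* is its position in increasing order of score. At time $i=1,\dots,m$, item $x(i)$ is accessed and then receives an arbitrary new score. Let $r(i)$ be its rank before the access, and $r'(i)$ its rank under the new score. The scores predict the order of next accesses correctly when $r(i)=1$ for all $i$. We write $\lg z=1+\log_2z$.

**Theorem 1.1.** [Rank-Respecting Treap] There is a deterministic online BST with the following guarantees for all access sequences and all scores.

(a) Between accesses, every item $x$ has depth $O(\lg\mathrm{rank}(x))$.

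(b) The total cost is
$$O\Big(\mathrm{OPT}(X)+n+\sum_i\lg r(i)+\sum_i\sqrt{\lg r'(i)}\Big).$$

(c) The total cost is also $O\big(n+\sum_i\lg r(i)+\sum_i\lg r'(i)\big)$.

**Remark 1.2.** Smooth scores satisfy $\mathrm{rank}(x)\le\mathrm{poly}(s(x))$. Hence (a) gives the depth bound of [CC22, Theorem 1.1], now in the worst case. Treating a score change as an access, (c) gives their update bound in amortized form. The main gain is (b). Beyond the unavoidable $\mathrm{OPT}(X)$, moving an item to rank $r'$ costs $\sqrt{\lg r'}$ instead of $\lg r'$.

**Near Dynamic Optimality.** When ranks at access time are rarely large, the square root can be replaced by any positive power.

**Theorem 1.3.** [Near Dynamic Optimality] Fix $\varepsilon\in(0,1]$. For every $\Delta\in[n]$ there is a deterministic online BST with total cost
$$O_\varepsilon\big(\mathrm{OPT}(X)+m\lg^{\varepsilon}n+m\lg\Delta+(1+V)\,n\lg n\big),$$
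where $V$ is the number of accesses with $r(i)>\Delta$.

Suppose, for example, that every accessed item is among the $2^{\lg^\varepsilon n}$ items predicted to come next. The tree is then constant-competitive on every sufficiently long sequence whose optimum is at least $\lg^\varepsilon n$ per access. To our knowledge, no bound of the form $O(\mathrm{OPT}(X))+o(m\log n)$ was known for an online BST, with or without next-access predictions.

**Concrete Oracles.** As in [CC22], let $\mathrm{work}(i)$ count the distinct items accessed since the previous access to $x(i)$. Let $\mathrm{future}(i)$ count those accessed before its next access. Each equals $n$ if that access does not exist.

**Corollary 1.4.** [Future Working Set Sizes] Given the exact value of $\mathrm{future}(i)$ after each access $i$, an online BST achieves cost
$$O\Big(\mathrm{OPT}(X)+n\lg n+\sum_i\sqrt{\lg(\mathrm{work}(i)+1)}\Big).$$
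Another achieves $O_\varepsilon(\mathrm{OPT}(X)+m\lg^\varepsilon n+n^2\lg n)$.

**Corollary 1.5.** [Next Access Times] Suppose that each score, including the initial ones, predicts the time of the item's next access. Let $\eta$ be the total absolute error. The Rank-Respecting Treap has cost
$$O\big(\mathrm{OPT}(X)+n+m\sqrt{\lg n}+m\lg(1+\eta/m)\big).$$

**Scope.** We do not prove full Dynamic Optimality, since an additive term per access remains. The key set is fixed. Costs are measured in the standard BST model, which charges for touched nodes and not for computation. Our algorithms solve offline subproblems exactly, and we claim no polynomial running time for this.

**Outline.** Section 2 fixes the model and collects facts about offline executions. Sections 3 and 4 prove Theorems 1.1 and 1.3. Section 5 derives the corollaries.

### 1.1 Related Works

**Learning-Augmented Search Trees.** The later version [CCSC25] of [CC22] extends composite priorities to B-trees. Robustness to wrong frequencies is studied in [ZKH24], and to wrong distributions in [DIL+24]. These works aim at entropy or working-set bounds. Depth logarithmic in an inverse weight is classical [BST85, AS89]. Next-access predictions come from learning-augmented caching [LV18, Roh20].

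**Dynamic Optimality Conjecture.** The conjecture of [ST85] remains open. The best competitive ratio in the literature is $O(\log\log n)$, attained by Tango trees [DHIP07] and recently by Greedy [Lew26]. Splay trees come close to it [CHH+26], and an online BST with the unified bound is now known [CQW26]. These results need no predictions, and they can beat our bounds when the optimum is very small.

An algorithm that always sees the next $n$ accesses is trivially constant-competitive, because it can rebuild the tree every $n$ steps. Our oracles reveal only one pending access per item, so they need not determine even the next two accesses.

**Techniques.** We use the geometric view of [DHIKP09] and the balancing theorem of [BCFL12]. Lemma 2.4 is a variant of the decomposition theorem of [CCS20]. Section 3 borrows composite priorities from [CC22], nested levels from working-set structures [Iac01, BDDH12], and the promotion of separators from fractional cascading [CG86]. The reshaping in Lemma 4.1 is inspired by the split trees of [DHIKP09].

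## 2 Preliminaries

Logarithms are binary and $n\ge2$. A *top set* of a BST is a set of nodes closed under taking parents. To *rearrange* a top set $\tau$ is to replace the tree on $\tau$ by any BST on the same keys and reattach the hanging subtrees. This *touches* $\tau$ and costs $|\tau|$.

The *Treap* of a priority assignment is the BST in which $x$ is an ancestor of $y$ exactly when $x$ has the largest priority between $x$ and $y$, inclusive.

**Definition 2.1.** A *request sequence* $B=(B_1,\dots,B_k)$ is a sequence of key sets. Its *requests* are the pairs $(x,t)$ with $x\in B_t$. An *execution* for $B$ starts from a tree of its choice and, in step $t$, rearranges a top set $\tau_t\supseteq B_t$. The least total cost is $\mathrm{opt}(B)$. We put $\mathrm{OPT}(X)=\mathrm{opt}(\{x(1)\},\dots,\{x(m)\})$.

**Observation 1.** A key that is untouched during a range of steps keeps its subtree, and this whole subtree is untouched. Hence the keys touched during the range form a top set of every tree from its start to its end. The range amounts to one rearrangement of this set.

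In particular, we may perform several rearrangements between two accesses.

Draw keys as columns and steps as rows. A point set is *satisfied* if any two of its points in different rows and columns span a closed rectangle containing a third. By induction on the rectangle, this holds exactly when any two points are joined by a monotone staircase with all corners in the set.

**Lemma 2.2 ([DHIKP09]).** A point set equals $\{(x,t):x\in\tau_t\}$ for some execution if and only if it is satisfied.

The *excess* of a point set is its number of points minus its number of nonempty columns.

**Lemma 2.3.** A satisfied set stays satisfied under each of these operations:

(a) restricting it to an interval of keys or steps, or merging consecutive steps;

(b) applying a monotone map to the keys, which also does not increase the excess;

(c) adding all points within $\delta$ steps of a point in the same column, or all points within $\delta$ keys of a point in the same row.

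*Proof.* The operations in (a) and (b) preserve staircases. Two adjacent nonempty columns share a row, since a staircase joins them. Merging them therefore removes one column and at least one point.

For (c), Observation 1 allows step $t$ to touch $\tau_{t-\delta}\cup\dots\cup\tau_{t+\delta}$. The version for keys follows because satisfaction is symmetric in rows and columns. ∎

Thus $\mathrm{opt}$ does not depend on unrequested keys. It is also at least the sum of the optima of disjoint intervals of keys, or of steps.

A *hierarchy* is a rooted tree of intervals of steps in which the children of a node partition it. Write $B(v)$ and $\tau(v)$ for the sets of keys requested and touched during node $v$. For an internal node, let $B^v$ be the sequence of sets $B(c)$ over its children $c$. Define
$$e(v)=\sum_c|\tau(c)|-|\tau(v)|.$$
This is the excess of the satisfied set with rows $\tau(c)$. It counts the pairs of consecutive touches of a key that lie in different children of $v$. So $\sum_ve(v)$ is at most the cost of the execution.

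**Lemma 2.4.** For any hierarchy and any monotone maps $\varphi_v$ on the keys,
$$\sum_v\mathrm{opt}(\varphi_v(B^v))\le2\,\mathrm{opt}(B)+\sum_v|\varphi_v(B(v))|,$$
where the sums range over internal nodes.

*Proof.* Take an optimal execution. The rows $\varphi_v(\tau(c))$ form a satisfied set of excess at most $e(v)$. Delete each unrequested column that holds a single point. Such a point is not a corner of a staircase between other points, so the set stays satisfied. Columns with at least two points hold at most $2e(v)$ points in total. At most $|\varphi_v(B(v))|$ other points remain. ∎

**Lemma 2.5.** Let $B$ be a request sequence on $N$ keys, and let $B'$ omit $b$ of its requests. Then $B$ has an execution of cost $O(\mathrm{opt}(B')+N+b\lg N)$ in which all trees have height $O(\lg N)$.

*Proof.* We use [BCFL12, Theorem 5] with unit weights. It states that any BST algorithm using finger moves and rotations can be simulated, from a suitable initial tree and with constant-factor overhead, so that the finger stays at the root and the height stays $O(\lg N)$.

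Visiting and rearranging a top set takes linearly many finger moves and rotations. So the keys of $B'_1,B'_2,\dots$ can be accessed, set by set, at cost $O(\mathrm{opt}(B'))$. Apply the simulation and group its operations by set. Add a search path for each omitted request. ∎

## 3 Rank-Respecting Treaps

This section proves Theorem 1.1. The tree has about $\sqrt{\log n}$ nested levels. Each level hands items to the next smaller one by following an optimal offline plan for the predicted order. An item normally pays a constant per level on top of the plan. An item accessed a second time during a plan may pay $O(\sqrt{\log n})$, but each access is such a repeat at only one level.

### 3.1 Construction

Put $n_{-1}=0$ and $n_j=2^{j^2}$ for $j\ge0$. Choose $L$ with $n_L\le n<n_{L+1}$. Let $\mathrm{Low}(z)$ be the current set of items of rank at most $z$.

**Phases.** The whole sequence is the only phase of level $L$. A phase of level $j\ge1$ is divided into consecutive *children* of level $j-1$. A phase of level $j<L$ ends, and is *complete*, as soon as $n_j$ distinct items have been accessed in it. If its parent ends earlier, it is cut off and is *incomplete*.

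Let $A(W)$ be the set of items accessed in phase $W$. Let $X^W$ be the sequence of sets $A(c)$ over the children $c$ of $W$.

Each phase has a set $\mathrm{Res}(W)$ of *residents*, fixed at its start. At level $L$ this set is $[n]$. Any other item becomes a *guest* of $W$ when it is accessed in $W$.

For a phase $W$ of level $j\ge1$, abbreviate
$$N=n_j,\qquad h=n_{j-1},\qquad g=n_{j-2},\qquad k=N/h.$$
Then $2g\le h$, $jg\le h$ and $jh\le N$. The phase maintains three things.

1. *Pieces.* At most $h$ evenly spaced residents are *separators*. They cut the other residents, in key order, into *pieces* of size at most $|\mathrm{Res}(W)|/h$. This size will be $2^{O(j)}$.

2. *A plan.* If $j<L$, sort $\mathrm{Low}(N)$ by score at the start of $W$ and cut it into *chunks* $Z_1,\dots,Z_k$ of size $h$. At level $L$ all chunks are empty. Put $B_a=Z_{a-3}\cup\dots\cup Z_a$ for $1\le a\le k$, ignoring nonpositive indices. For each piece $I$, compute a cheapest execution for $(B_a\cap I)_a$ among those obeying the height bound $O(j)$ of Lemma 2.5. Let $\mathrm{plan}(W)$ be their total cost.

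3. *Groups.* Guests are kept in key order in *groups*, each stored in an AVL tree. New guests are inserted when the current child ends. When a group reaches size $2k+1$, its median becomes a separator and its halves are rebuilt as two groups. There are at most $N$ guests, so at most $h$ such separators arise.

When a child $c$ starts, let $a(c)$ be the least $a$ such that $Z_1\cup\dots\cup Z_a$ contains at least $2h$ items not yet accessed in $W$. If there is none, let $a(c)=k$. This index never decreases. During $c$, the *piece trees* are the trees of the plan after step $a(c)$. We set
$$\mathrm{Res}(c)=\{\text{separators of }W\}\ \cup\ B_{a(c)}\ \cup\ \mathrm{Low}_c,\tag{1}$$
where $\mathrm{Low}_c$ is $\mathrm{Low}(h+2g)$ at the start of $c$. Thus $|\mathrm{Res}(c)|\le8h$. Together with $n<n_{L+1}$, this gives the claimed piece sizes.

Let $P_j$ be the set of residents and guests of the running phase of level $j$.

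**Lemma 3.1.** Between accesses, every item outside $P_j$ has rank greater than $2n_{j-1}$. Moreover, $P_0\subseteq\dots\subseteq P_L=[n]$.

*Proof.* Let $j<L$. By (1), the $n_j+2n_{j-1}$ lowest items at the start of the phase are residents. Fewer than $n_j$ of them have changed score, and no item outside $P_j$ has. This proves the first claim. Since $h+2g\le2h$, it follows that $\mathrm{Res}(c)\subseteq P_j$ in (1). Finally, an accessed item joins every $P_j$. ∎

**Priorities.** The *level* of $x$ is the least $j$ with $x\in P_j$. For $j\ge1$, an item of level $j$ lies in a piece tree or a group tree of that level. Priorities are compared as follows.

- A smaller level wins.
- Within a level $j\ge1$, residents beat guests, and then smaller depth in the piece or group tree wins.
- The $O(1)$ items of level $0$ are compared by key.

Two items that tie have an item of higher priority between them, namely a separator or their lowest common ancestor in the piece or group tree. So the Treap is unique. This Treap is our BST. The piece and group trees only serve to define it.

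**Lemma 3.2.** A root path contains $O(j+1)$ items of level $j$. Between accesses, each item $x$ has depth $O(\lg\mathrm{rank}(x))$.

*Proof.* Priorities strictly decrease along a root path, and level $j$ has $O(j+1)$ different priorities. So an item of level $\ell$ has depth $O((\ell+1)^2)$. If $\ell\ge2$, its rank exceeds $2n_{\ell-2}$ by Lemma 3.1. ∎

To serve an access, we find $x(i)$ and rotate it up to its position in level $0$. This costs $O(\lg r(i))$. We then read its new score. The smallest phase that continues starts a new child, and new phases start at all smaller levels. We call the resulting change of the Treap a *transition* of the continuing phase.

### 3.2 The Cost of a Phase

Fix a phase $W$ of level $j\ge1$ with $q$ children. Let $\mathrm{cost}(W)$ be the total cost of its transitions. For a child $c$, put
$$E(c)=(\mathrm{Low}_c\cup A(c))\setminus B_{a(c)}.$$

**Lemma 3.3.** $\mathrm{cost}(W)=O\big(\mathrm{plan}(W)+hq+j\sum_c|E(c)|\big)$.

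*Proof.* Consider the transition from $c$ to $c'$. It leaves $P_j$, and everything hanging below $P_j$, unchanged. The top set $H=P_{j-1}$ must change from $\mathrm{Res}(c)\cup A(c)$ to $\mathrm{Res}(c')$. Both sets have size $O(h)$ and we touch them entirely. This also pays for arranging all smaller levels. We use two kinds of changes.

*Moving one item into or out of $H$.* As long as $H$ contains the separators, this touches $O(j)$ nodes outside $H$, by the argument of Lemma 3.2.

*Advancing the plan.* If $a(c)<a(c')$, let $\tau$ be the set touched by the plan in steps $a(c),\dots,a(c')$. It contains $B_{a(c)}\cup B_{a(c')}$. By Observation 1 it is a top set in each piece tree. Since residents beat guests, $H\cup\tau$ is a top set of the Treap. Advancing the plan, and moving keys of $\tau$ into or out of $H$, changes no subtree hanging from $H\cup\tau$. Each step of the plan is used by at most two transitions.

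The other items that enter or leave $H$ belong to $E(c)\cup E(c')$ or are new separators. We move them one at a time.

It remains to maintain the groups. Inserting a new guest as a leaf does not affect the Treap, because the guest is in $H$. To perform an AVL rotation or split a group, move the items involved into $H$, make the change, and move them back as needed. This takes $O(1)$ amortized moves per guest, and every guest lies in some $E(c)$.

By Observation 1, a transition pays only for the union of the sets it touches. Summing over transitions proves the lemma. ∎

We have $|E(c)|\le3h$. Also $\mathrm{plan}(W)=O(jN)$ by Lemma 2.5 with $B'$ empty, and the plan costs nothing at level $L$. Hence
$$\mathrm{cost}(W)=O(jN+jhq)\ \text{ for }j<L,\qquad\mathrm{cost}(W)=O(Lhq)\ \text{ for }j=L.\tag{2}$$

For a sharper bound, let $j<L$. Call an access in $W$ *far* if $r(i)>g$, and let $F$ be the number of far accesses. Put $Z=Z_1\cup\dots\cup Z_k$. An item is *good* if its first access in $W$ occurs in a child $c$ such that $B_{a(c)}$ contains it. Let $b$ count the items of $Z\cup A(W)$ that are not good. Always $b\le2N$.

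**Lemma 3.4.** If $W$ is complete, then $b=O(F+kg)$, and so $jb=O(jF+N)$.

*Proof.* An item keeps its score until its first access in $W$. There are three kinds of items to count.

*Items in exactly one of $Z$ and $A(W)$.* Both sets have size $N$, so the two differences have a common size $\mu$. Each item of $A(W)\setminus Z$ has rank greater than $\mu$ at its first access. Thus $\mu\le g$ or $\mu\le F$.

*Items of $Z_t$ first accessed in a child with $a(c)<t$.* At the start of $c$, earlier chunks contain at least $2h$ unaccessed items. Fewer than $h$ of them are accessed in $c$ before this item. So its access is far.

*Items of $Z_t$ first accessed in a child with $a(c)\ge t+4$.* Let there be $\mu_t\le h$ of them, and suppose $\mu_t>g$. Consider the start of the first child with $a(c)\ge t+4$. All $\mu_t$ items are still unaccessed, while fewer than $2h$ items of $Z_{t+1}\cup Z_{t+2}\cup Z_{t+3}$ are. So at least $h\ge\mu_t$ items of these three chunks have had a first access of rank greater than $\mu_t$. These accesses are far, and each is counted for at most three values of $t$. Hence $\sum_t\mu_t\le kg+3F$. ∎

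A *repeat* of $W$ is an access in $W$ whose item is next accessed in a later child of $W$. Each access is a repeat of at most one phase. Let $D$ count the repeats $i$ of $W$ with $r'(i)>g$.

**Lemma 3.5.** For $1\le j<L$,
$$\mathrm{cost}(W)=O\big(\mathrm{opt}(X^W)+N+hq+j(F+D+b)\big).$$

*Proof.* We first bound the plan. Let $G_a$ be the set of good items first accessed in children with $a(c)=a$. The sequence $(G_a)_a$ arises from $X^W$ by merging steps and dropping requests. So its optimum is at most $\mathrm{opt}(X^W)$.

A good item of $B_a$ lies in some $G_{a'}$ with $|a-a'|\le3$. By Lemma 2.3(c), the good requests of $(B_a)_a$ have optimum at most $7\,\mathrm{opt}(X^W)$. This also bounds the sum of their optima over the pieces. At most $4b$ other requests remain, so Lemma 2.5 gives
$$\mathrm{plan}(W)=O(\mathrm{opt}(X^W)+N+jb).$$

Next consider a repeat $i$ with $r'(i)\le g$. Its item may still have rank at most $g$ when the child containing $i$ ends. This happens at most $g$ times per child. Otherwise a far access in that child pushed the item out of $\mathrm{Low}(g)$, and an access pushes out at most one item. So $W$ has at most $D+gq+F$ repeats, and
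$$\sum_c|A(c)\setminus B_{a(c)}|\le b+D+gq+F.$$

Finally, a complete child satisfies $|\mathrm{Low}_c\setminus A(c)|=2g+|A(c)\setminus\mathrm{Low}_c|$. The first access in $c$ to an item outside $\mathrm{Low}_c$ is far. At most one child is incomplete, so
$$\sum_c|\mathrm{Low}_c\setminus A(c)|\le2gq+F+2h.$$
Now apply Lemma 3.3, using $jg\le h$ and $jh\le N$. ∎

To count phases, put $\rho(i)=\max\{r(i),r'(i)\}$.

**Lemma 3.6.** A complete phase of level $j$ contains at least $n_j/2$ accesses with $\rho(i)>n_j/2$.

*Proof.* This is trivial for $j=0$. Otherwise, consider the set of items that have so far been accessed in the phase or have belonged to $\mathrm{Low}(n_j/2)$ during it. It grows from size $n_j/2$ to size at least $n_j$. An access adds at most one item, and it adds none if $\rho(i)\le n_j/2$. ∎

*Proof of Theorem 1.1.* Part (a) is Lemma 3.2. Building the first tree costs $n$, and the searches cost $O(\sum_i\lg r(i))$. It remains to sum the transitions.

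Let $\Lambda$ be the sum of $n_j$ over all complete phases, where $j$ is the level of the phase. By Lemma 3.6,
$$\Lambda\le2\sum_i|\{j\ge0:n_j<2\rho(i)\}|=O\Big(\sum_i\sqrt{\lg\rho(i)}\Big).$$
Assign each incomplete phase to its nearest ancestor that is complete or has level $L$. An ancestor of level $\ell$ receives at most one phase per level, and $\sum_{j<\ell}(j+1)n_j=O(n_\ell)$. Therefore
$$\sum_{W\text{ incomplete}}(j+1)n_j=O(\Lambda+n).\tag{3}$$

For (b), sum Lemma 3.5 over all phases of levels $1,\dots,L-1$.

- The terms $N$ and $hq$ sum to $O(\Lambda+n)$.
- The terms $\mathrm{opt}(X^W)$ sum to $O(\mathrm{OPT}(X)+\Lambda+n)$, by Lemma 2.4.
- Access $i$ is far only at levels with $n_{j-2}<r(i)$. The sum of these $j$ is $O(\lg r(i))$. So the terms $jF$ sum to $O(\sum_i\lg r(i))$.
- Access $i$ contributes to $D$ in at most one phase, and there $j=O(\sqrt{\lg r'(i)})$.
- The terms $jb$ are covered by Lemma 3.4 for complete phases, and by (3) for incomplete ones.

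By (2), the phase of level $L$ costs $O(Ln_{L-1})$ per child. For an incomplete child this is $O(n)$. For the complete children it sums to $O(\sum_i\sqrt{\lg\rho(i)})$, by Lemma 3.6. Since $\sqrt{\lg\rho(i)}\le\lg r(i)+\sqrt{\lg r'(i)}$, part (b) follows.

For (c), (2) bounds all transitions by a constant times the sum of $(j+1)n_j$ over phases of levels below $L$. By Lemma 3.6 and (3), this is $O(n+\sum_i\lg\rho(i))$. ∎

## 4 Near Dynamic Optimality given Accurate Scores

This section proves Theorem 1.3. In Section 3, a request that a $k$-step plan did not foresee costs about $\log k$. We reduce this to a small power of $\log k$.

Running a second plan beside the first would need a bound like the conjectured one for interleaving two access sequences (see [BGH+26]). We instead let the first plan control only very small pieces. A recursive algorithm, which plans later and knows more, controls the separators between them.

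### 4.1 Thin Executions

Separators must be cheap to lift to the top of the tree. We first modify the plan so that they are.

Fix an integer $R\ge4$ and a hierarchy of height $R$ whose leaves are the steps. Between any two consecutive siblings, insert an extra leaf with no requests, called a *pause*. The other nodes are *real*.

An execution is *thin* with exceptional sets $M(v)$ if the following holds for each internal node $v$. At both the start and the end of $v$, every root path contains $O(R^2)$ keys that are touched during $v$ and are not in $M(v)$.

**Lemma 4.1.** Every request sequence $B$ has a thin execution whose cost and $\sum_v|M(v)|$ are both $O(\mathrm{opt}(B))$.

*Proof.* Take an optimal execution $\mathcal A$, of cost $\alpha$, that touches nothing during pauses.

*Fragments.* For a real node $c$ other than the root, let $F_c$ be the set of keys touched both in $c$ and in an earlier sibling. Let $G_c$ be the set touched both in $c$ and in a later sibling. For the root, both sets consist of all touched keys. The pair $(c,y)$ with $y\in F_c$ is determined by the first touch of $y$ in $c$. So $\sum_c|F_c|\le\alpha$, and likewise $\sum_c|G_c|\le\alpha$. By Observation 1, $F_c$ is a top set at the start of $c$, and $G_c$ is one at its end.

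Consider a moment between steps, from the start of $c$ to its end inclusive. A key of $F_c$ is *pending* if it has not yet been touched in $c$. A key of $G_c$ is *pending* if it will not be touched again in $c$. A key is pending for at most one set at a time. Indeed, its previous and next touches determine the parent of $c$, or show that $c$ is the root, and the pauses keep siblings apart.

The keys not yet touched in $c$ form intact subtrees of the tree at the start of $c$. The intersection of $F_c$ with a maximal such subtree is a *fragment*. It is connected, and it is an interval of $F_c$. Fragments of $G_c$ are defined by reversing time. At any moment the fragments are disjoint. A root path meets at most one fragment of each set, and so at most $2(R+1)$ in all.

*Reshaping.* Give the keys of $F_c$ distinct priorities $p$ whose Treap is the tree on $F_c$ at the start of $c$. Mark every $R$-th key of $F_c$. The *zone* of a marked key consists of the keys within $R$ positions of it in $F_c$. Raise the priority of each marked key to just above the maximum of $p$ on its zone, breaking ties arbitrarily. Call the new priorities $p'$. Treat $G_c$ symmetrically.

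At each moment, the new execution holds the tree of $\mathcal A$ with every fragment reshaped as its $p'$-Treap. Call a marked key of a fragment $J$ *exposed* if its zone is not contained in $J$. Only the first and last marked keys of $J$ can be exposed. We use two facts.

1. A path in the reshaped $J$ contains at most $R$ unmarked keys. This is because an unmarked key has lower priority than the nearest marked key on either side, so it has no marked descendant in $J$.

2. Let $y$ maximize $p$ on $J$. Each proper ancestor of $y$ in the reshaped $J$ is marked, and is exposed or has $y$ in its zone. So there are at most five. Rotating $y$ to the top *splits* $J$ into the $p'$-Treaps on the two sides of $y$. Afterwards, all the former ancestors are exposed.

*Simulation.* In a real step, process $\tau_t$ from the top down. Split at each key that is pending for some $F_c$. Now $\tau_t$ is a top set arranged as in $\mathcal A$, and we rearrange it as $\mathcal A$ does. Then perform the time reversal of the splitting procedure for the sets $G_c$. By Fact 2, the step touches $O(|\tau_t|)$ keys.

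In a pause between siblings $c$ and $c'$, restore $G_c$ and reshape $F_{c'}$. The total cost of all steps is $O(\alpha)$.

*Thinness.* Let $y$ be touched by the new execution during $v$. If $\mathcal A$ also touches $y$ during $v$, then at the start of $v$ it is pending for some $F_c$, where $c$ is $v$ or an ancestor. Otherwise $y$ is a marked key touched by a split or a reversed split, and it is pending throughout $v$. After a split it is exposed. Before a reversed split it is exposed, and then it is exposed already at the start of $v$, because fragments of $G_c$ only grow with time.

So at the start of $v$, the key $y$ lies in a fragment and is of one of three types:

- unmarked;
- exposed;
- an unexposed marked key of some $F_c$ that becomes exposed or stops pending during $v$.

A root path contains at most $2(R+1)(R+2)$ keys of the first two types. Put the keys of the third type into $M(v)$, together with their counterparts for the end of $v$. A marked key of a given set leaves the unexposed pending state in only one step, which lies in at most $R$ internal nodes. There are at most $2\alpha/R$ marks, so $\sum_v|M(v)|\le2\alpha$. ∎

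We will also contract executions. Let $\varphi$ be a monotone map from the keys onto a subset of them, and call $\varphi^{-1}(z)$ the *class* of $z$. In a tree $T$, the *head* of $z$ is the highest node of its class. View $T$ as a Treap, and let $\varphi(T)$ be the Treap in which each $z$ has the priority of its head.

**Lemma 4.2.** In $\varphi(T)$, the key $z$ is an ancestor of $z'$ exactly when the subtree of the head of $z$ contains the class of $z'$. Applying $\varphi$ to all trees of an execution gives an execution with touched sets $\varphi(\tau_t)$. This preserves thinness, with the same constant and with exceptional sets $\varphi(M(v))$. It increases no $e(v)$.

*Proof.* The first claim is the ancestor rule for Treaps. By Observation 1, a class is touched during a range of steps exactly when its head at the start is touched during that range. The same holds for its head at the end. So $\varphi(\tau_t)$ is a top set, and untouched keys keep their subtrees. The heads along a root path of $\varphi(T)$ lie on one root path of $T$, which gives thinness. The last claim is Lemma 2.3(b). ∎

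### 4.2 Serving Late Requests

**Definition 4.3.** An *announced instance* is a request sequence $B$ on $N$ keys, with a known number of steps, that is revealed as follows.

- Before each step $t$, the algorithm knows, for every key, the first step $t'\ge t$ that requests it, if there is one.
- Some requests, including the first of each key, are *scheduled*. These are known from the start. The others are *late*.

Starting from an arbitrary tree, the algorithm must make $B_t$ itself a top set at some point in step $t$.

**Lemma 4.4.** For every integer $d\ge0$ there is a constant $C_d$ such that the following holds for all integers $R\ge4$. Announced instances with at most $2^{R^d}$ steps can be served online at cost at most
$$C_d\big(\mathrm{opt}(B)+N+R^4u\big),$$
where $u$ is the number of late requests.

*Proof.* We use induction on $d$. For $d=0$ there are at most two steps, and we rebuild the tree in each.

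Let $d\ge1$ and $Q=R^3$. Pad the sequence with empty steps and place a complete hierarchy of height $R$ and degree $2^{R^{d-1}}$ on it. Insert pauses. Compute the thin execution $\mathcal A$ of Lemma 4.1 for the scheduled requests. Its cost is $O(\mathrm{opt}(B))$. Rebuild the tree into the first tree of $\mathcal A$.

For a tree $T$ and an interval $I$, let $T|I$ be the BST on $I$ with the ancestor relation of $T$. For a key set $S$, let $T{\uparrow}S$ denote any tree that has $S$ as a top set and has $T|I$ in each gap $I$ of $S$. One passes between $T$ and $T{\uparrow}S$ by rearranging $S$ together with its ancestors in $T$.

**The procedure.** We define $\mathrm{Serve}(v)$ recursively. It receives a top set $U(v)\supseteq B(v)$ of the actual tree and an execution $\mathcal A_v$ on $U(v)$. This execution is a contraction of $\mathcal A$, restricted to the steps of $v$. On entry, $U(v)$ is arranged as the first tree of $\mathcal A_v$. On exit, it is arranged as the last. The root receives all keys and $\mathcal A$.

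At a leaf $t$, rearrange $U(v)$ once to make $B_t$ a top set, and once more to meet the exit condition.

At an internal node, let $S(v)$ consist of every $Q$-th key of $U(v)$. These *separators* cut $U(v)$ into *pieces* of fewer than $Q$ keys. Pass from the first tree $T$ to $T{\uparrow}S(v)$.

A piece is *active* for a child $c$ if it meets $B(c)$. Let $S_c$ be the set of separators that lie in $B(c)$ or border an active piece. The sets $S_c$, over the real children, form an announced instance $\mathcal I_v$ on $S(v)$. Its scheduled requests are those caused by a scheduled request of $B$, or by the first request of some key within $v$. We run the algorithm for $d-1$ on $\mathcal I_v$, using the top set $S(v)$ as its tree.

For each child $c$ with $B(c)\ne\emptyset$, in order, we do the following. Let $T$ and $T'$ be the trees of $\mathcal A_v$ at the start and end of $c$.

1. Let the algorithm for $\mathcal I_v$ make $S_c$ a top set. Each active piece is now a whole gap of $S_c$.

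2. Bring each active piece $I$ up to date, that is, into the shape $T|I$. By Observation 1, it suffices to touch $S_c$ and the keys of $I$ that $\mathcal A_v$ has touched since $I$ was last up to date.

3. Let $U(c)$ consist of $S_c$ and the following keys of each active piece: those touched by $\mathcal A_v$ during $c$, those in $B(c)$, and their ancestors within the piece. This is a top set.

4. Define a monotone map $\varphi$ from $U(v)$ onto $U(c)$. A key of an active piece $I$ goes to a nearest key of $I\cap U(c)$. Every other key goes to a nearest key of $S_c$. Let $\mathcal A_c$ be the contraction of $\mathcal A_v$ by $\varphi$, restricted to $c$.

5. Pass from $\varphi(T){\uparrow}S_c$ to $\varphi(T)$, and call $\mathrm{Serve}(c)$. Then pass from $\varphi(T')$ to $\varphi(T'){\uparrow}S_c$, giving $S_c$ its former shape.

Step 4 makes sense even if $S_c$ is empty, since then there is only one piece and it is active.

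To justify Step 5, let $I$ be an active piece. The keys of $I\setminus U(c)$ are untouched during $c$ and keep their subtrees. Hence $I\cap U(c)$ is a top set of both $T|I$ and $T'|I$. Each of its keys is therefore its own head in both trees, and contraction preserves the ancestor relation among them. So the actual tree on $U(c)$ is indeed $\varphi(T){\uparrow}S_c$ before Step 5. Afterwards $I$ has the shape $T'|I$, and the tree on $S(v)$ is as Step 1 left it.

After the last child, bring all pieces up to date and pass to the last tree of $\mathcal A_v$. The procedure is online, because $B(c)$ is known when $c$ starts.

**The cost at one node.** Let $\kappa(v)$ be the cost of $\mathcal A_v$, and let $\xi(v)$ count the keys of $U(v)$ that $\mathcal A_v$ never touches. Both are zero if $\mathrm{Serve}(v)$ is not called. For a child $c$, let $\kappa^+(c)$ be the cost of $\mathcal A_v$ during $c$. A leaf costs $O(\kappa(v)+\xi(v))$. At an internal node there are three costs besides that of $\mathcal I_v$.

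*Entering and leaving $v$.* Let $w(v)$ be the number of separators and their ancestors, counted in both the first and the last tree of $\mathcal A_v$. Thinness gives
$$w(v)=O\big(R^2|S(v)|+|M(v)|+\xi(v)\big).$$

*Updating pieces.* Apart from separators, we pay for keys that $\mathcal A_v$ touched during a child $c$ for which their piece was inactive. The map $\varphi$ sends these keys into $S_c$. By Lemma 2.3(b), each nonempty column lost in the contraction removes at least one touch. So there are at most $\kappa^+(c)-\kappa(c)+|S_c|$ such keys. This bound also holds for pauses and other children without requests.

*Step 5.* Before the call we touch $S_c$ and some keys of $U(c)$ that are ancestors of a separator in $T$. At most $\xi(c)$ of the latter are untouched during $c$. Consider one that is touched during $c$. It may also have been touched in an earlier child of $v$, which happens at most $e(v)$ times over all $c$. Otherwise its subtree is unchanged since the start of $v$. It is then counted in $w(v)$, and this case occurs for only one $c$. The passage after the call is symmetric.

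Altogether, these three costs are
$$O\Big(w(v)+e(v)+\sum_c\big(|S_c|+\xi(c)+\kappa^+(c)-\kappa(c)\big)\Big).\tag{4}$$

**Summation.** The differences $\kappa^+(c)-\kappa(c)$ and the values of $\kappa$ at the leaves telescope to the cost of $\mathcal A$. By Lemmas 4.1 and 4.2, the terms $e(v)$ and $|M(v)|$ also sum to $O(\mathrm{opt}(B))$.

Let $\sigma=\sum_v|S(v)|$. If $S(v)$ is nonempty, map each key to a nearest separator. Every member of $S_c$ is within one position of the image of $B(c)$. Lemmas 2.3(c) and 2.4 give
$$\sum_c|S_c|\le\sum_v\mathrm{opt}(\mathcal I_v)\le6\,\mathrm{opt}(B)+3\sigma.\tag{5}$$

All contractions leading to $c$ fix $B(c)$. So a key with a scheduled request in $c$ is touched during $c$, and so are its ancestors. Each late request in $c$ adds fewer than $Q$ untouched keys to $U(c)$. A request lies in $R$ non-root nodes. Therefore
$$\sum_v\xi(v)\le N+\sum_c|S_c|+QRu.\tag{6}$$

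The values $\kappa(v)$ at any one depth sum to $O(\mathrm{opt}(B))$, and $Q|S(v)|\le\kappa(v)+\xi(v)$. With (5) and (6), this yields
$$Q\sigma\le O(R\cdot\mathrm{opt}(B))+N+3\sigma+QRu.$$
Since $Q=R^3\ge64$, we obtain $R^2\sigma=O(\mathrm{opt}(B)+N+R^3u)$. Hence the leaves and the terms (4) sum to $O(\mathrm{opt}(B)+N+R^4u)$.

Finally, consider a late request $(z,c)$ of $\mathcal I_v$. Take a key that causes it, and that key's first request within $c$. This request is late in $B$, and the key's preceding request lies in an earlier child of $v$. So the request determines $v$ and $c$, and it accounts for at most two separators $z$. The instances $\mathcal I_v$ thus have at most $2u$ late requests in total. By (5) and the induction hypothesis, they cost $O(C_{d-1})\cdot(\mathrm{opt}(B)+N+R^4u)$. ∎

### 4.3 From Scores to Announced Instances

*Proof of Theorem 1.3.* Put
$$d=\lceil5/\varepsilon\rceil,\qquad R=\max\{4,\lceil(\log n)^{1/(d+1)}\rceil\},\qquad s=R^d,\qquad N_0=C\Delta^3,$$
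where $C$ is a large absolute constant. If $n\le N_0$, a static balanced tree suffices. Assume for now that $r(i)\le\Delta$ for all $i$.

**Windows.** A *window* has a threshold $\theta$ in the order of scores. An item is *live* if its score is at most $\theta$. The window starts with the set $K$ of live items as a top set, and it runs until fewer than $\Delta$ items are live. Since ranks at access time are at most $\Delta$, only live items are accessed. At its end, the window restores the initial shape of $K$. Let $N=|K|$.

If $N\le N_0$, the window balances $K$ and serves each access at cost $O(\lg\Delta)$.

Otherwise the window is *large*. Let $k=\min\{2^s,\lfloor N^{1/3}\rfloor\}$, so that $k\Delta\le N^{2/3}$. Choose thresholds $\theta_1<\dots<\theta_k=\theta$ that divide the current scores of $K$ as evenly as possible. For $t=1,\dots,k$, let $K_t$ be the set of items whose score is now at most $\theta_t$. Make $K_t$ a top set and run a window with threshold $\theta_t$. Since $|K_t|\ge\lfloor N/k\rfloor\ge\Delta$, every window serves an access.

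An item's score cannot change before the next set $K_t$ that contains it, so the score identifies that step. Thus $(K_t)_t$ is an announced instance in which the first requests are scheduled. We serve it by Lemma 4.4.

At the outermost level, we repeatedly run a window whose threshold is the largest current score. Each such window serves at least $n-\Delta\ge n/2$ accesses. Assume for now that the sequence ends together with one of them.

**Total size of the windows.** In a large window, $K_t$ consists of three kinds of items:

- at most $\lceil N/k\rceil$ items requested for the first time;
- fewer than $\Delta$ items left live by step $t-1$;
- some number $u_t$ of items that received a score in $(\theta_{t-1},\theta_t]$ during this window.

An access contributes to $u_t$ only in the innermost running window whose threshold is at least the new score. So the numbers $u=\sum_tu_t$ add up to at most $m$ over all windows.

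Let $\psi(z)=(\log z)/s+\log\log z$ for $z\ge2$, and let $\psi(1)=0$. For large $C$, either choice of $k$ gives $\psi(4N/k)\le\psi(N)-\frac12$ and $k\Delta\,\psi(N)\le N/4$.

We have $|K_t|\le3N/k+u_t$. Hence $|K_t|\le4N/k$ or $|K_t|\le4u_t$. Also $\sum_t|K_t|\le N+k\Delta+u$. It follows that
$$\sum_t|K_t|\,\psi(|K_t|)\le(N+k\Delta+u)\big(\psi(N)-\tfrac12\big)+4u\,\psi(N)\le N\psi(N)-\frac N4+5u\,\psi(n).$$
Summing over the large windows and telescoping gives $\sum N=O(m\,\psi(n))=O_\varepsilon(mR)$.

**Total cost.** Fewer than $\Delta$ items of $K_t$ go unaccessed in step $t$. By Lemma 2.5, $\mathrm{opt}((K_t)_t)$ is at most a constant times the optimum for the sets actually accessed, plus $O(N+k\Delta\lg N)=O(N)$. The windows form a hierarchy. By Lemma 2.4, these optima sum to $O_\varepsilon(\mathrm{OPT}(X)+mR)$.

A large window has at most $u+k\Delta\le u+N$ late requests. Balancing and restoring cost a constant per item of each window. Lemma 4.4 now bounds the total cost by
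$$O_\varepsilon\big(\mathrm{OPT}(X)+mR^5+m\lg\Delta\big),$$
and $R^5=O(\lg^\varepsilon n)$.

**Removing the assumptions.** When $r(i)>\Delta$, serve the access by a plain search, at cost at most $n$, and restart the algorithm. This cuts $X$ into $V+1$ segments whose optima sum to at most $\mathrm{OPT}(X)$.

For the analysis, extend each segment by repeatedly accessing the item of rank $1$ and giving it a score above all scores so far. The current outermost window ends within $n$ such accesses. The extension adds $O(n\lg n)$ to the optimum and at most $n$ to the length. Since the algorithm is online, its cost on a segment is at most its cost on the extended segment. Summing over segments proves the theorem. ∎

## 5 Bounds given Concrete Oracles

### 5.1 Given Future Working Set Sizes

*Proof of Corollary 1.4.* Keep a list of $n$ slots, initially all blank. After access $i$, delete the first slot and insert $x(i)$ behind exactly $\min\{\mathrm{future}(i),n-1\}$ slots. By induction, the items that still have an access to come occupy a prefix of the list, in the order of their next accesses. Blank slots stand for items not yet seen.

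Give $x(i)$ a score in $(0,1)$ that agrees with its position among the items in the list. Unseen items have scores above $1$. Then $r(i)=1$ except at the at most $n$ first accesses. Also $r'(i)\le\mathrm{future}(i)+1$. Except at the at most $n$ last accesses, $\mathrm{future}(i)$ is the working set size of the item's next access. Apply Theorem 1.1(b), and Theorem 1.3 with $\Delta=1$ and $V\le n$. ∎

### 5.2 Given Predicted Access Times

If an item is never accessed again, we measure the error against a fictitious integer time after $m$. These times may be chosen freely, as long as they are distinct.

*Proof of Corollary 1.5.* We count inversions, as in [Roh20]. The sum $\sum_i(r(i)-1)$ is at most the number of pairs of predictions whose order disagrees with that of their true times. Charge each pair to the prediction with the larger error $\delta$. The two true times differ by at most $2\delta$. Since true times are distinct integers, that prediction is charged at most $4\delta$ times.

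Hence $\sum_ir(i)\le m+4\eta$. Concavity gives $\sum_i\lg r(i)\le m\lg(1+4\eta/m)$, and Theorem 1.1(b) applies. ∎

Similarly, if every error is at most $\delta$, then $r(i)\le2\delta+1$. So Theorem 1.3 tolerates an error of $2^{\lg^\varepsilon n}$ time steps in every prediction with no asymptotic loss.

## 6 Conclusion

A BST can respect arbitrary scores deterministically, with depth logarithmic in rank. When the scores predict the order of next accesses, a BST can also match the offline optimum up to a constant factor and $O(\log^\varepsilon n)$ per access.

Three questions remain. The first is whether the additive term can be removed. The second is whether one tree can combine the overhead of Theorem 1.3 with the depth and error guarantees of Theorem 1.1. The third is whether the plans can be computed efficiently.
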